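\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\let\epsilon\varepsilon
\newcommand{\BDRAT}{\textbf{B-DRAT}\xspace}
\newcommand{\QDRAT}{\textbf{Q-DRAT}\xspace}
\newcommand{\BURST}{\textbf{B-URST}\xspace}
\newcommand{\QURST}{\textbf{Q-URST}\xspace}
\newcommand{\BDRST}{\textbf{B-DRST}\xspace}
\newcommand{\QDRST}{\textbf{Q-DRST}\xspace}
\newcommand{\DST}{\textbf{DSteinerT}\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of Approximation Bounds for Node-weighted Steiner Problems:\\ Additive and Submodular Prizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a graph with $n$ nodes, a root, nonnegative node costs, and a prize for each set of nodes. The \emph{budgeted} problem asks for a rooted tree of largest prize within a given cost. The \emph{quota} problem asks for a cheapest rooted tree that attains a given prize. D'Angelo and Delfaraz (2022) stated bicriteria guarantees for both problems, on digraphs with additive prizes and on undirected graphs with submodular prizes, together with an $O(\sqrt n\ln n)$-approximation for node-weighted directed Steiner tree.

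We derive all five results from one short argument. It applies to digraphs with a nonnegative monotone submodular prize given by a value oracle. For the budgeted problem and any $\epsilon\in(0,1]$, running the greedy algorithm in a small ball around each node gives an $O(\sqrt n/\epsilon)$-approximation that exceeds the budget by a factor of at most $1+\epsilon$. Repeating this step collects half of a quota at $O(\sqrt n)$ times the optimal cost, and also gives the Steiner tree bound. The analysis consists of an induction on a tree and a chain of submodular inequalities. It uses no linear program, trimming procedure, rounding of costs, or external approximation theorem. Better ratios are known by other methods, so the contribution is the proof.
\end{abstract}

\section{Introduction}

In a prize collecting Steiner problem, a tree grown from a root pays for the nodes it uses and earns a prize for the nodes it reaches. Bounding the payment gives a \emph{budgeted} problem, and prescribing the prize gives a \emph{quota} problem. D'Angelo and Delfaraz~\cite{DD22} studied these problems in two settings, with a different linear program for each. We recall both settings and then treat them together. Throughout, $n$ is the number of nodes and $\epsilon\in(0,1]$. A pair $(\beta,\alpha)$ denotes ratio $\alpha$ with the constraint violated by a factor of at most $\beta$.

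\subsection{Directed Graphs and Additive Prizes}

For the budgeted problem in this setting (\BDRAT), the guarantee in~\cite{DD22} is $(1+\epsilon,O(n^{2/3}\ln n/\epsilon^2))$. The proof solves a flow relaxation, classifies the nodes by two thresholds, and connects some of them through a hitting set. The resulting tree is too expensive, so it is trimmed by the procedure of Bateni, Hajiaghayi and Liaghat~\cite{BHL18}. The same rounding technique handles the quota problem (\QDRAT) and node-weighted directed Steiner tree (\DST). The authors later reduced the budgeted ratio to $\sqrt n\,\mathrm{polylog}(n)/\epsilon^2$, again with a final trimming step~\cite{DD25}.

\subsection{Undirected Graphs and Submodular Prizes}

For the budgeted problem in this setting (\BURST), the guarantee stated in~\cite{DD22} is $(1+\epsilon,O(\sqrt n\log n/\epsilon^3))$. The argument combines a relaxation with exponentially many constraints, a rounding theorem for node-weighted Steiner trees, and a two-stage trimming procedure. Its first two parts are also used for the quota problem (\QURST). The rounding statement in that argument fails as written (see Appendix~\ref{apx:example}). The proof below shows that the final guarantees hold nevertheless.

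\subsection{Summary of the Results}

We allow directed graphs and monotone submodular prizes at the same time. Table~\ref{tab:results} compares the five theorems of~\cite{DD22} with what we prove. In every row our statement implies theirs.

\begin{table}[ht]
\caption{Polynomial time guarantees for nonnegative node costs. For \QURST, the theorem in~\cite{DD22} promises one of two outcomes, and our algorithm always achieves the first.}\label{tab:results}
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Problem & Statement in~\cite{DD22} & This paper\\ \hline
\BDRAT & $(1+\epsilon,O(n^{2/3}\ln n/\epsilon^2))$, Thm.~3.2 & $(1+\epsilon,O(\sqrt n/\epsilon))$, Thm.~\ref{th:budget}\\ \hline
\BURST & $(1+\epsilon,O(\sqrt n\log n/\epsilon^3))$, Thm.~3.4 & $(1+\epsilon,O(\sqrt n/\epsilon))$, Thm.~\ref{th:budget}\\ \hline
\QDRAT & $(2,O(n^{2/3}\ln n))$, Thm.~3.3 & $(2,O(\sqrt n))$, Thm.~\ref{th:quota}\\ \hline
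\QURST & $(2,O(\sqrt n\log n))$ or $(2\sqrt n,1+\epsilon)$, Thm.~3.5 & $(2,O(\sqrt n))$, Thm.~\ref{th:quota}\\ \hline
\DST & $O(\sqrt n\ln n)$, Thm.~3.1 & $O(\sqrt n\ln n)$, Thm.~\ref{th:steiner}\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Further Related Work}

The closest work is that of D'Angelo, Delfaraz and Gilbert~\cite{DDG22}, which builds on Kuo, Lin and Tsai~\cite{KLT15}. Our algorithm takes its outline from these papers: choose nodes greedily near each possible center and keep the best choice. For digraphs with positive integer costs, submodular prizes and budget $B$, the guarantee in~\cite{DDG22} is $(1+\epsilon,O(\sqrt B/\epsilon^3))$. Rounding costs to positive multiples of $\epsilon B/n$ turns this ratio into $O(\sqrt n/\epsilon^{7/2})$. That route needs a decomposition lemma and a trimming lemma with several cases. Section~\ref{sec:results} explains how we shorten the first and remove the second.

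Trees made of one path followed by a star of shortest paths are also the second level of the recursive greedy algorithm of Charikar et al.~\cite{CCC99}. That algorithm approximates directed Steiner tree within $O(n^\eta)$ for each fixed $\eta>0$. C\u{a}linescu and Zelikovsky~\cite{CZ05} extended it to polymatroids. Ghuge and Nagarajan~\cite{GN20} obtained a sublogarithmic ratio for the budgeted submodular problem in quasi-polynomial time.

Several recent papers go below $\sqrt n$ for budgeted problems in polynomial time. For unit costs, Cervenjak et al.~\cite{CGKUW26} obtain a bicriteria ratio that is an arbitrarily small fixed power of the height of an optimal tree. They use recursive greedy, tree partitioning and trimming. Hajiaghayi and Yun~\cite[Theorem~D.1]{HY26} trade running time against ratio for additive prizes. For submodular prizes, Belgi and Nutov~\cite[Theorem~37]{BN26} achieve ratio $O(jn^{1/j})$ in time $n^{O(j)}$ with no budget violation, which is stronger than our budgeted guarantee. Their argument encodes a tree as a walk with a bounded stack and relies on a logarithmic approximation for submodular walks. Our proof needs neither recursive greedy nor an algorithm for walks.

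\section{Notation and problem statement}

Let $D=(V,A)$ be a digraph with $n\ge2$ nodes, a root $r$, and costs $c:V\to\mathbb R^{\ge0}$. The prize $p:2^V\to\mathbb R^{\ge0}$ is monotone and submodular, and is accessed through a value oracle. The cost $c(T)$ of a subgraph $T$ is the sum of its node costs, and $p(T)$ means $p(V(T))$. A \emph{rooted tree} is an out-tree of $D$ with root $r$. If every node of a set $W$ is reachable from $r$ inside $D[W]$, then a graph search gives a rooted tree with node set $W$.

Let $d(u,v)$ be the least cost of a directed path from $u$ to $v$, \emph{not counting the cost of $u$}. Thus $d(u,u)=0$, and $d(u,v)=\infty$ if there is no such path.

Write $p(v\mid X)=p(X\cup\{v\})-p(X)$. Since $p$ is monotone and submodular, $p(v\mid X)$ does not increase as $X$ grows. Since $p$ is also nonnegative, it is subadditive: $p(X\cup Y)\le p(X)+p(Y)$.

We consider three problems. We always assume that a feasible solution exists, and write $T^*$ for an optimal one.
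\begin{enumerate}
\item \BDRST: given $B\ge0$, maximize $p(T)$ over rooted trees with $c(T)\le B$.
\item \QDRST: given $Q\ge0$, minimize $c(T)$ over rooted trees with $p(T)\ge Q$.
\item \DST: given $K\subseteq V$, minimize $c(T)$ over rooted trees with $K\subseteq V(T)$.
\end{enumerate}

\paragraph{Directed Graphs.} \BDRAT and \QDRAT are the first two problems with $p$ additive.

\paragraph{Undirected Graphs.} \BURST and \QURST are the first two problems on an undirected graph. They become special cases once each edge is replaced by two opposite arcs. Indeed, a tree containing $r$ can be oriented away from $r$, and forgetting the orientation of a rooted tree gives a tree containing $r$. Neither operation changes the node set.

\section{Results and Techniques}\label{sec:results}

All algorithms are deterministic. The main result is the following.

\begin{theorem}\label{th:budget}
There is a polynomial time algorithm that, given an instance of \BDRST and $\epsilon\in(0,1]$, returns a rooted tree $T$ with
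\[
c(T)\le(1+\epsilon)B\qquad\text{and}\qquad p(T)\ge\frac{p(T^*)}{2m},
\]
where $m=\big\lceil\lceil\sqrt n\rceil/\epsilon\big\rceil=O(\sqrt n/\epsilon)$.
\end{theorem}

The other two results follow by applying this algorithm repeatedly.

\begin{theorem}\label{th:quota}
There is an algorithm that, given an instance of \QDRST and $\delta\in(0,1/2]$, returns a rooted tree $T$ with $p(T)\ge(1-\delta)Q$ and $c(T)=O(\sqrt n\ln(1/\delta))\cdot c(T^*)$. It runs in time polynomial in the input size and in $\ln(1/\delta)$.
\end{theorem}

\begin{theorem}\label{th:steiner}
\DST has a polynomial time $O(\sqrt n\ln n)$-approximation algorithm.
\end{theorem}

The quota rows of Table~\ref{tab:results} are the case $\delta=1/2$.

The proof of Theorem~\ref{th:budget} departs from~\cite{DDG22} in two ways.
\begin{enumerate}
\item \emph{The radius is chosen separately from the number of greedy steps.} We pick $k=\lceil\sqrt n\rceil$ nodes from a ball of radius $B/m$, where $m\ge k/\epsilon$. Joining them to the center costs at most $\epsilon B$, so there is nothing to trim.
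\item \emph{The optimal tree is only covered by balls.} In~\cite{DDG22}, subtrees are cut off from the bottom and their branches are regrouped into pieces of small cost. Integrality of the costs then makes each piece small enough to compare with a greedy set. We keep only the cutting step, so a piece may have many nodes and a large cost. This is harmless, because after $k$ greedy steps each node of the ball adds at most a $1/k$ fraction of the prize already collected. The latter estimate is standard in the analysis of the greedy algorithm~\cite{NWF78}, and we include its proof.
\end{enumerate}

\section{Budgeted Rooted Submodular Tree}\label{sec:budget}

In this section we prove Theorem~\ref{th:budget}. Set
\[
k=\lceil\sqrt n\rceil,\qquad m=\lceil k/\epsilon\rceil,\qquad \rho=B/m,
\]
and let $N(u)=\{v\in V: d(u,v)\le\rho\}$ be the \emph{ball} around $u$. The algorithm has two steps.

\begin{enumerate}
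\item For each node $u$ with $c(r)+d(r,u)\le B$, start from $S_u=\emptyset$ and do the following $k$ times: add to $S_u$ a node $v\in N(u)$ that maximizes $p(v\mid S_u)$. A node may be picked more than once.
\item Let $z$ maximize $p(S_z)$. Take a shortest path from $r$ to $z$ and a shortest path from $z$ to each node of $S_z$. Return a rooted tree $T$ on the nodes of these paths.
\end{enumerate}

The analysis needs one fact about trees.

\begin{lemma}\label{lm:cover}
Let $j\ge1$ be an integer and let $H$ be a rooted tree with $c(H)\le j\rho$. Then $V(H)$ is covered by at most $j$ balls with centers in $H$.
\end{lemma}

\begin{proof}
We use induction on $j$. If $c(H)\le\rho$, then $V(H)\subseteq N(r)$. This includes the case $j=1$.

Otherwise, write $H_u$ for the subtree formed by $u$ and its descendants, and choose a deepest node $u$ with $c(H_u)>\rho$. The subtree of each child of $u$ costs at most $\rho$. Since $d(u,\cdot)$ does not count the cost of $u$, it follows that $V(H_u)\subseteq N(u)$. If $u=r$, we are done. If not, deleting $H_u$ leaves a rooted tree of cost less than $(j-1)\rho$, which is covered by at most $j-1$ further balls.
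\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:budget}]
The algorithm uses shortest path computations and $O(kn^2)$ oracle calls. The path from $r$ to $z$ costs at most $B$, and each of the at most $k$ other paths adds at most $\rho$. Hence $c(T)\le B+k\rho\le(1+\epsilon)B$.

Let $u$ be a node considered in Step~1, and let $v\in N(u)$. The node $v$ was available in all $k$ greedy steps and its marginal prize never increased. So each step gained at least $p(v\mid S_u)$, where $S_u$ is the final set. As $p(\emptyset)\ge0$ and $S_z\subseteq V(T)$, we get
\begin{equation}\label{eq:greedy}
k\,p(v\mid S_u)\le p(S_u)\le p(S_z)\le p(T).
\end{equation}

Since $c(T^*)\le B=m\rho$, Lemma~\ref{lm:cover} gives a set $C\subseteq V(T^*)$ of at most $m$ centers whose balls cover $V(T^*)$. Step~1 considers each center, because its path from $r$ in $T^*$ costs at most $B$. Put $S=\bigcup_{u\in C}S_u$. Subadditivity and~\eqref{eq:greedy} give $p(S)\le m\,p(T)$. Each $v\in V(T^*)$ lies in $N(u)$ for some $u\in C$, so $p(v\mid S)\le p(v\mid S_u)\le p(T)/k$. By monotonicity and submodularity,
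\[
p(T^*)\le p(S\cup V(T^*))\le p(S)+\sum_{v\in V(T^*)}p(v\mid S)\le\Big(m+\frac nk\Big)p(T)\le 2m\,p(T),
\]
where the last inequality uses $n/k\le k\le m$.
\end{proof}

\section{Quota Rooted Submodular Tree and Directed Steiner Tree}\label{sec:quota}

We now use the usual greedy covering scheme, as in~\cite{Wol82,CCC99}: repeatedly collect a fraction of the prize that is still missing.

\begin{proof}[Proof of Theorem~\ref{th:quota}]
Let $\alpha=2\lceil\sqrt n\rceil$, the ratio in Theorem~\ref{th:budget} for $\epsilon=1$, and let $t=\lceil\alpha\ln(1/\delta)\rceil$.

Suppose first that we know a value $B$ with $c(T^*)\le B\le2c(T^*)$. Start from $W_0=\emptyset$. For $i=1,\dots,t$, apply Theorem~\ref{th:budget} with $\epsilon=1$, budget $B$, and prize
\[
X\mapsto p(W_{i-1}\cup X)-p(W_{i-1}),
\]
which is nonnegative, monotone and submodular. Add the nodes of the returned tree to $W_{i-1}$ to form $W_i$. In round $i$, the tree $T^*$ fits the budget and has prize at least $Q-p(W_{i-1})$. Therefore $p(W_i)-p(W_{i-1})\ge(Q-p(W_{i-1}))/\alpha$, that is,
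\[
Q-p(W_i)\le(1-1/\alpha)\,(Q-p(W_{i-1})).
\]
It follows that $Q-p(W_t)\le e^{-t/\alpha}Q\le\delta Q$. The set $W_t$ is a union of $t$ rooted trees of cost at most $2B$ each. So it is the node set of a rooted tree of cost at most $2tB\le4t\,c(T^*)$.

To find $B$, let $v$ be a most expensive node of $T^*$. Then $c(v)\le c(T^*)\le n\,c(v)$, so one of $c(v),2c(v),\dots,n\,c(v)$ lies between $c(T^*)$ and $2c(T^*)$. We run the procedure for every value $B=j\,c(w)\ge c(r)$ with $w\in V$ and $1\le j\le n$. Among the resulting trees of prize at least $(1-\delta)Q$, we return the cheapest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:steiner}]
Apply Theorem~\ref{th:quota} with $p(X)=|X\cap K|$, $Q=|K|$ and $\delta=1/(2n)$. The returned tree misses at most $\delta|K|<1$ terminals, so it contains all of them.
\end{proof}

\section{Conclusion}

The five approximation theorems of~\cite{DD22} follow from covering an optimal tree by a few balls and running the greedy algorithm in each ball. The same proof serves directed and undirected graphs, and additive and submodular prizes. It compares the output with an optimal tree, as those theorems do, and gives no bound on the integrality gap of a flow relaxation. It would be interesting to find an equally short proof of ratio $O(\sqrt n)$ without budget violation, a guarantee that is known from~\cite{BN26}.

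\begin{thebibliography}{CGK+26}

\bibitem[BHL18]{BHL18}
M.~Bateni, M.~Hajiaghayi, and V.~Liaghat.
Improved approximation algorithms for (budgeted) node-weighted Steiner problems.
\emph{SIAM J. Comput.}, 47(4), 2018.

\bibitem[BN26]{BN26}
A.~Belgi and Z.~Nutov.
Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree.
arXiv:2612.31515, 2026.

\bibitem[CCC+99]{CCC99}
M.~Charikar, C.~Chekuri, T.~Cheung, Z.~Dai, A.~Goel, S.~Guha, and M.~Li.
Approximation algorithms for directed Steiner problems.
\emph{J. Algorithms}, 33(1), 1999.

\bibitem[CGK+26]{CGKUW26}
P.~Cervenjak, J.~Gan, N.~Kakimura, S.~W. Umboh, and A.~Wirth.
A radius-sensitive approximation algorithm for connected submodular maximization.
In \emph{AAMAS}, 2026. arXiv:2605.30053.

\bibitem[CZ05]{CZ05}
G.~C\u{a}linescu and A.~Zelikovsky.
The polymatroid Steiner problems.
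\emph{J. Comb. Optim.}, 9(3), 2005.

\bibitem[DD22]{DD22}
G.~D'Angelo and E.~Delfaraz.
Approximation algorithms for node-weighted Steiner problems: Digraphs with additive prizes and graphs with submodular prizes.
arXiv:2211.03653, November 2022.

\bibitem[DD25]{DD25}
G.~D'Angelo and E.~Delfaraz.
An approximation algorithm for the connected maximum coverage problem in directed graphs.
arXiv:2504.07725, 2025.

\bibitem[DDG22]{DDG22}
G.~D'Angelo, E.~Delfaraz, and H.~Gilbert.
Budgeted out-tree maximization with submodular prizes.
In \emph{ISAAC}, 2022. arXiv:2204.12162.

\bibitem[GN20]{GN20}
R.~Ghuge and V.~Nagarajan.
Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems.
In \emph{SODA}, 2020. arXiv:1812.01768.

\bibitem[HY26]{HY26}
M.~Hajiaghayi and C.~Yun.
Tight approximation bounds for group Steiner tree and directed Steiner tree.
arXiv:2612.22610, 2026.

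\bibitem[KLT15]{KLT15}
T.-W. Kuo, K.~C.-J. Lin, and M.-J. Tsai.
Maximizing submodular set function with connectivity constraint: Theory and application to networks.
\emph{IEEE/ACM Trans. Netw.}, 23(2), 2015.

\bibitem[NWF78]{NWF78}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Math. Program.}, 14, 1978.

\bibitem[Wol82]{Wol82}
L.~A. Wolsey.
An analysis of the greedy algorithm for the submodular set covering problem.
\emph{Combinatorica}, 2(4), 1982.

\end{thebibliography}

\appendix
\section{An example for the undirected relaxation}\label{apx:example}

This appendix is not used in the proofs above. The relaxation (Const-URST) of~\cite{DD22} sends $x_v$ units of flow from $r$ to each node $v$, and lets each such flow pass up to $nx_w$ units through a node $w$. It also requires
\[
\sum_v x_vc(v)\le B,\qquad \sum_v x_vp(\{v\})\ge Q,\qquad \sum_{v\in X}x_vp(\{v\})\le p(X)\quad\text{for all }X\subseteq V,
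\]
with $0\le x_v\le 1$. Theorem~6.2 of that paper asserts that any feasible solution yields a tree containing $r$ of one of two kinds. Either it has cost $O(B\sqrt n\ln n)$ and prize at least $Q/2$, or it has cost at most $F$ and prize at least $Q/(2\sqrt n)$. Here $F$ is the largest distance from $r$.

Take $s$ paths $r,w_i,v_i$ that share only $r$, so that $n=2s+1$. Give each $w_i$ cost $1$ and each $v_i$ additive prize $1$, and set all other costs and prizes to zero. Then $F=1$. The values $x_r=x_{v_i}=1$ and $x_{w_i}=1/n$ are feasible for $B=1$ and $Q=s$. However, the prize of any tree containing $r$ is at most its cost. For large $s$, neither kind of tree exists.

\end{document}
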